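\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\trace}[1]{\mathrm{trace}\left\{ #1 \right\}}

\begin{document}

\title{Monotonicity of the Normalized Trace--Inverse: \\ A Short Proof via Centers of Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khina, Yeredor, and Zamir proved that, for a real wide-sense stationary process, the trace of the inverse covariance matrix of $n$ consecutive samples, divided by $n$, is non-decreasing in $n$, and they determined when equality holds. We give a shorter, self-contained proof of their theorem. For invertible covariance matrices, we weight each diagonal entry of the inverse by its position and add. The diagonal is a palindrome, so the weighted sum is a known multiple of the trace. This gives the inequality and its equality condition in one step. The singular case is immediate.
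\end{abstract}

\begin{IEEEkeywords}
Toeplitz matrices, trace--inverse, stationary processes, time reversal.
\end{IEEEkeywords}

\section{Introduction}
\label{s:intro}

The per-sample entropy of a stationary process cannot grow with the number of samples. For a Gaussian process whose covariance matrix of $n$ consecutive samples is $\bC_n$, this says that $\frac1n \log\det \bC_n$ is non-increasing in $n$ \cite[Ch.~17.9]{CoverThomas}. Khina, Yeredor, and Zamir \cite{KYZ} found a counterpart of this fact for the \emph{trace--inverse} (Tin). For every real wide-sense stationary (WSS) process, $\frac1n \trace{\bC_n^{-1}}$ is non-decreasing in $n$, and it is constant if and only if (iff) the process is white.

Two proofs are given in \cite{KYZ}, and we know of no others.\footnote{References to numbered items of \cite{KYZ} follow its arXiv version.} The first \cite[Sec.~III]{KYZ} identifies the diagonal entries of $\bC_n^{-1}$ with reciprocals of two-sided prediction errors, a result for which see also Kay \cite{Kay}. It compares each entry with two entries of $\bC_{n+1}^{-1}$, and switches from one comparison to the other at an entry that is no smaller than the average. The equality condition then takes a separate argument based on eigenvalue inequalities \cite[App.~A]{KYZ}. The second proof \cite[Sec.~IV]{KYZ} fits an autoregressive (AR) model to the covariances and computes the inverse matrices from the Gohberg--Semen\c{c}ul formula \cite{GohbergSemencul}, with an additional computation when the model order equals the matrix size \cite[App.~B]{KYZ}.

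In this note, we replace these arguments with one weighted sum. Suppose that $\bC_{n+1}$ is invertible, and view the diagonal entries of $\bC_{n+1}^{-1}$ as masses at the points $0, 1, \ldots, n$, and those of $\bC_n^{-1}$ as masses at $1, \ldots, n$. At each point, the first mass is at least the second. By time-reversal symmetry, the two centers of mass are $n/2$ and $(n+1)/2$. Comparing moments about the origin therefore gives
\begin{align*}
    \frac{n}{2}\, \trace{\bC_{n+1}^{-1}} \geq \frac{n+1}{2}\, \trace{\bC_n^{-1}},
\end{align*}
which is the desired inequality.

The two ingredients are classical. Block inversion \cite[Ch.~0.7]{HornJohnson} and reversal symmetry are the basis of Trench's algorithm for inverting Toeplitz matrices \cite{Trench,Zohar}. Both also occur in \cite{KYZ}: the former in Lem.~1 and Apps.~B and~G, and the latter in the proof of Lem.~4, which concerns the limit $n \to \infty$. The exact increment \eqref{eq:increment} that we obtain is the one reached in \cite[Sec.~IV]{KYZ}, and related formulas for traces and diagonal sums in terms of prediction coefficients are due to Musicus \cite{Musicus} and Melman \cite{Melman}. Our contribution is the derivation by centers of mass, which we have not seen used for this theorem.

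After fixing notation, we state the theorem in Sec.~\ref{s:stationary}, prove it in Sec.~\ref{s:proof}, and compare the proof with the earlier ones in Sec.~\ref{s:discussion}.

\subsection{Notation}

Throughout, $\{X_k \mid k \in \ints\}$ is a real zero-mean WSS process with covariance sequence $c_\ell \triangleq \mathbb{E}\{X_{k+\ell} X_k\}$. It is \emph{white} if $c_\ell = 0$ for all $\ell \neq 0$. For $n \in \nats$, we write $[n] \triangleq \{1, \ldots, n\}$, and $\bC_n$ is the $n \times n$ matrix with $(i,j)$ entry $c_{|i-j|}$. This matrix is positive semidefinite, so it is invertible iff it is positive definite (PD).

$\bI_n$ is the $n \times n$ identity matrix, and $\bzero$ is a zero vector or matrix. As in \cite{KYZ}, $1/0$ and the Tin of a singular covariance matrix are both taken to be $\infty$.

\section{The Normalized Trace--Inverse and Its Monotonicity}
\label{s:stationary}

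\begin{defn}[Normalized Tin \cite{KYZ}]
For $n \in \nats$, let
\begin{align*}
    M_n \triangleq \frac{1}{n}\, \trace{\bC_n^{-1}} .
\end{align*}
\end{defn}

The following is the main theorem of \cite{KYZ}.

\begin{thm}[Monotonicity {\cite[Th.~1]{KYZ}}]
\label{thm:main}
Every real zero-mean WSS process satisfies
\begin{align}
\label{eq:main}
    M_n \leq M_{n+1}
\end{align}
for every $n \in \nats$. The two sides are equal iff at least one of the following holds:
\begin{itemize}
    \item[(i)] $\bC_{n+1} = c_0 \bI_{n+1}$, and then $M_1 = \cdots = M_{n+1} = 1/c_0$;
    \item[(ii)] $\bC_n$ is singular, and then $M_n = M_{n+1} = \infty$.
\end{itemize}
Moreover, the sequence $\{M_n\}$ is constant iff the process is white.
\end{thm}

\section{Proof of Th.~\ref{thm:main} via Centers of Mass}
\label{s:proof}

We need one standard formula, which we verify by multiplication. Write
\begin{align*}
    \bC_{n+1} = \begin{bmatrix} c_0 & \bc^T \\ \bc & \bC_n \end{bmatrix},
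    \qquad \bc \triangleq (c_1, \ldots, c_n)^T .
\end{align*}
If $\bC_{n+1}$ is PD, then so is its principal submatrix $\bC_n$, and we may set
\begin{align*}
    \ba = (a_1, \ldots, a_n)^T \triangleq -\bC_n^{-1} \bc,
    \qquad \sigma^2 \triangleq c_0 + \bc^T \ba .
\end{align*}

\begin{lem}[Bordered inverse]
\label{lem:border}
If $\bC_{n+1}$ is PD, then $\sigma^2 > 0$ and
\begin{align}
\label{eq:border}
    \bC_{n+1}^{-1} =
    \begin{bmatrix} 0 & \bzero^T \\ \bzero & \bC_n^{-1} \end{bmatrix}
    + \frac{1}{\sigma^2} \begin{bmatrix} 1 \\ \ba \end{bmatrix} \begin{bmatrix} 1 & \ba^T \end{bmatrix} .
\end{align}
\end{lem}

\begin{IEEEproof}
The vector $\bm{v} \triangleq (1, a_1, \ldots, a_n)^T$ satisfies $\bC_{n+1} \bm{v} = (\sigma^2, 0, \ldots, 0)^T$. Hence $\sigma^2 = \bm{v}^T \bC_{n+1} \bm{v} > 0$, and $\bC_{n+1}$ times the right-hand side of \eqref{eq:border} equals
\begin{align*}
    \begin{bmatrix} 0 & -\ba^T \\ \bzero & \bI_n \end{bmatrix}
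    + \begin{bmatrix} 1 & \ba^T \\ \bzero & \bzero \end{bmatrix}
    = \bI_{n+1} ,
\end{align*}
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Th.~\ref{thm:main}]
\underline{\textit{Invertible $\bC_{n+1}$:}}
Let $p_0, \ldots, p_n$ be the diagonal entries of $\bC_{n+1}^{-1}$, and let $q_1, \ldots, q_n$ be those of $\bC_n^{-1}$. By Lem.~\ref{lem:border},
\begin{align}
\label{eq:diagonal}
    p_i - q_i = \frac{a_i^2}{\sigma^2}, \qquad i \in [n].
\end{align}
Reversing the order of the rows and columns leaves a matrix with entries $c_{|i-j|}$ unchanged, and therefore leaves its inverse unchanged. Thus $p_i = p_{n-i}$ and $q_i = q_{n+1-i}$. Averaging each sum below with its reversal gives
\begin{align}
\label{eq:moments}
    \sum_{i=0}^n i\, p_i = \frac{n}{2} \sum_{i=0}^n p_i = \frac{n(n+1)}{2} M_{n+1},
    \qquad
    \sum_{i=1}^n i\, q_i = \frac{n+1}{2} \sum_{i=1}^n q_i = \frac{n(n+1)}{2} M_n .
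\end{align}
Subtract, note that $p_0$ has weight zero, and apply \eqref{eq:diagonal}:
\begin{align}
\label{eq:increment}
    \frac{n(n+1)}{2} \left( M_{n+1} - M_n \right) = \frac{1}{\sigma^2} \sum_{i=1}^n i\, a_i^2 \geq 0 .
\end{align}
This proves \eqref{eq:main}. Equality holds iff $\ba = \bzero$, that is, iff $\bc = \bzero$, which is (i). Alternative (ii) cannot occur here, since $\bC_n$ is PD.

\underline{\textit{Singular $\bC_{n+1}$:}}
Now $M_{n+1} = \infty$, so \eqref{eq:main} holds, with equality iff $M_n = \infty$, which is (ii). Alternative (i) can occur here only if $c_0 = 0$, and then (ii) holds as well.

\underline{\textit{Constant sequences:}}
Under (i), $\bC_k = c_0 \bI_k$ and $M_k = 1/c_0$ for all $k \in [n+1]$. In particular, $\{M_n\}$ is constant for a white process. Conversely, let $\{M_n\}$ be constant. If $c_0 = 0$, the process vanishes almost surely and is white. Otherwise, every $M_n$ equals $1/c_0 < \infty$, which excludes (ii). Then (i) holds for every $n$, and the process is white.
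\end{IEEEproof}

\begin{remark}
\label{rem:AR}
For PD $\bC_{n+1}$, the $a_i$ are the Yule--Walker coefficients of order $n$, and $\sigma^2$ is the corresponding prediction error variance. Put $a_0 \triangleq 1$. The ordinary trace of \eqref{eq:border} gives $(n+1) M_{n+1} - n M_n = \sigma^{-2} \sum_{i=0}^n a_i^2$. Subtracting $2/n$ times \eqref{eq:increment} yields
\begin{align*}
    M_n = \frac{1}{\sigma^2} \sum_{i=0}^n \left( 1 - \frac{2i}{n} \right) a_i^2 .
\end{align*}
This is the formula of \cite[Corol.~2]{KYZ}. It is the input to the second proof there, whereas here it is a by-product.
\end{remark}

\section{Discussion}
\label{s:discussion}

The obstacle in comparing $M_n$ with $M_{n+1}$ is that they average different numbers of terms. Weighting by position removes it: the extra entry $p_0$ drops out, and the two normalizations turn into the same factor $n(n+1)/2$ in \eqref{eq:moments}. The remaining $n$ entries can then be compared term by term.

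Relative to the first proof in \cite{KYZ}, we need no interpretation of the diagonal through prediction errors, only one of the two comparisons, and no choice of a splitting index. Since all the weights $1, \ldots, n$ are positive, the equality condition needs no argument of its own. Relative to the second proof, we obtain the same exact increment without constructing an AR process, invoking the Gohberg--Semen\c{c}ul formula, or computing either trace in closed form. The whole argument consists of one block multiplication and one symmetric sum.

\end{document}
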